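# A Sharp Computational Threshold for Linear Speedup in Heterogeneous Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous federated reinforcement learning (FRL) seeks a policy that is near-optimal in $N$ different environments, using $N$ times fewer samples per agent than learning alone. Existing guarantees typically carry an error floor set by the distance between the environments, even when one policy is optimal in all of them. We determine when a polynomial-time algorithm can replace this floor by $\Delta$, the regret of the best universal policy. The answer depends on the discount factor $\gamma$ and on $\kappa=\max_{s,a}\sum_{s'}\max_i P_i(s'|s,a)$. If $\gamma\kappa<1$, a simple method attains regret $O(\Delta)+\widetilde O(1/\sqrt{NT})$ from $T$ steps per agent, under Markovian sampling, linear function approximation, and arbitrary reward heterogeneity. If $\gamma\kappa>1$, no polynomial-time algorithm attains even an $N^{\alpha}$-fold speedup for any $\alpha>0$, assuming that sparse parities with noise are hard to learn. This holds for tabular problems, where exhaustive search still achieves linear speedup. When a policy is exactly optimal for all agents, linear speedup fails at the same threshold, but the loss is gradual. If $D$ is the least integer with $\kappa\gamma^D<1$, the best efficient speedup is $N^{1/D}$ for odd $D$, and lies between $N^{1/(D+1)}$ and $N^{1/D}$ for even $D$.

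## 1 Introduction

In FRL, agents explore separate environments and pool what they learn. Zhang, Wang, Mitra, and Anderson (2024) asked whether pooling helps an agent learn a near-optimal policy when the environments differ. They proved that their algorithm, FedSARSA, converges with linear speedup to a ball around each agent's SARSA fixed point. The radius of the ball grows with the differences between the agents' rewards and transition kernels.

Different environments can nevertheless call for the same decisions. Vehicles in two cities may face very different traffic and still need to brake at the same moments. One would therefore like a guarantee of the form

$$\text{regret}\ \lesssim\ \Delta+\frac1{\sqrt{NT}},\tag{1}$$

where $\Delta$ is the regret of the best universal policy. Three difficulties arise in deciding whether (1) is attainable.

- *Averaging models destroys agreement.* Two agents can share an optimal policy that is suboptimal in their averaged MDP (Section 3.2).
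- *Local solutions are too noisy to combine.* Speedup matters for action gaps below $1/\sqrt T$, which no agent can resolve alone.
- *Planning is not the obstacle.* With known models, a common optimal policy is found by solving each MDP and intersecting the optimal action sets. A hardness proof must therefore use the interaction between noise and computation.

**Table 1.** Guarantees for heterogeneous FRL.

| Work | Premise | Guarantee |
|---|---|---|
| Zhang et al. (2024) | Small Lipschitz policy improvement | Linear speedup to a ball of radius $O(\epsilon_p+\epsilon_r)$ |
| Mangold et al. (2025) | Small Lipschitz policy improvement | Linear speedup to a federated fixed point |
| Zhang and Azizan (2025) | Linear fixed-point problems | Speedup limited by model heterogeneity |
| Woo et al. (2026) | Identical kernels | Linear speedup without a floor |
| **Theorem 1** | $\gamma\kappa<1$ | Bound (1), efficiently |
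| **Theorem 2** | $\gamma\kappa>1$, parity hardness | No efficient polynomial speedup with floor $\Delta$ |

This leads to the question:

> *If a good universal policy exists, when can agents efficiently learn faster together than alone?*

Our contributions are as follows.

- *Linear speedup below a threshold.* When $\gamma\kappa<1$, agents attain (1) in logarithmically many communication rounds (Theorem 1).
- *No speedup above it.* Our main result is that the threshold is exact. When $\gamma\kappa>1$, efficient algorithms lose every polynomial speedup, even with unlimited communication and personalized outputs (Theorem 2).
- *A staircase under exact agreement.* When $\Delta=0$, the attainable speedup is governed by the thresholds $\kappa\gamma^j=1$ (Theorem 3).

The algorithmic results are unconditional. The impossibility results use a standard average-case hypothesis, Assumption 3.

## 2 Related Work

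**Federated reinforcement learning.** Linear speedup in identical environments was proved by Khodadadian et al. (2022). Heterogeneity floors appear in Jin et al. (2022), Wang et al. (2023), and Zhang et al. (2024). Mangold et al. (2025) identify the limit of FedSARSA. Zhang and Azizan (2025) and Labbi et al. (2026) give personalized methods for linear fixed-point problems. Woo et al. (2026) allow arbitrary rewards under a common kernel, which is the case $\kappa=1$.

**One policy for many MDPs.** Backward induction on averaged Q-functions is due to Dimitrakakis (2011) and Steimle et al. (2021). Our first algorithm is a sampled version of it, in the style of policy search by dynamic programming (Bagnell et al., 2003). Our contribution is its analysis and the proof that its threshold is optimal.

The closest conceptual predecessor is Malik et al. (2021). They show that a policy that is near-optimal from every state permits efficient generalization under common deterministic transitions. Their lower bounds use exponentially large state spaces and assume agreement only from the initial state.

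**Computational–statistical gaps.** Kane et al. (2022) and Golowich et al. (2024) establish gaps for reinforcement learning with function approximation. Bairaktari et al. (2023) do so for multitask classification. In our hard instances each environment is tabular and easy to learn, and only the benefit of pooling is hard to obtain.

## 3 Preliminaries

### 3.1 Markov Decision Processes and Regret

Agent $i\in[N]$ has an MDP $(\mathcal S,\mathcal A,r_i,P_i,\gamma)$, with random rewards in $[0,1]$ of mean $r_i$. Write $V_i^\pi$, $V_i^*$, and $Q_i^*$ for its value functions, and $\operatorname{avg}_i=\frac1N\sum_i$. In infinite spaces we assume that measurable greedy actions exist. Define

$$\operatorname{Reg}(\pi_1,\dots,\pi_N)=\sup_s\ \operatorname{avg}_i\big(V_i^*(s)-V_i^{\pi_i}(s)\big),$$

and write $\operatorname{Reg}(\pi)$ when all agents use $\pi$. Averaging over agents is necessary: if only one agent cares about a decision, the others cannot help it.

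### 3.2 Environmental Heterogeneity

**Definition 1 (Policy heterogeneity).** $\Delta=\inf_\pi\operatorname{Reg}(\pi)$, over stationary deterministic policies.

**Definition 2 (Kernel spread).** The *spread* is the least $\kappa$ such that some transition kernel $\widetilde P$ satisfies $P_i(\cdot|s,a)\le\kappa\widetilde P(\cdot|s,a)$ for all $i,s,a$.

In finite spaces the spread equals $\max_{s,a}\sum_{s'}\max_iP_i(s'|s,a)$. Its logarithm is the maximal leakage (Issa et al., 2020) from an agent's identity to one transition.

Let $\epsilon_p$ be the largest $\ell_1$ distance between two agents' transition distributions, and $\epsilon_r$ the largest difference between their mean rewards. For two agents, $\kappa=1+\epsilon_p/2$. The simulation lemma gives $\Delta=O(\epsilon_r/(1-\gamma)+\epsilon_p/(1-\gamma)^2)$, but $\Delta$ can be much smaller.

For example, suppose action 1 leads to one of two terminal states. Each of two agents receives reward 1 in a different one of these states and reaches it with probability $(1+\epsilon)/2$. Action 2 pays $\gamma(2+\epsilon)/4$ and terminates. Both agents prefer action 1, so $\Delta=0$. The averaged MDP values action 1 at $\gamma/2$ and selects action 2.

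### 3.3 Linear Function Approximation

Fix features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$. The next two assumptions are used only in Theorem 1.

**Assumption 1 (Exploration).** Under a known policy $\pi_e$, agent $i$'s state after $\tau$ steps is within total variation $m\rho^\tau$ of a distribution $\mu_i$, from any start, where $\rho<1$. Moreover, $\mathbb E_{s\sim\mu_i,a\sim\pi_e}[\phi\phi^\top]\succeq\lambda I$ for some $\lambda>0$.

**Assumption 2 (Approximate realizability).** For every agent, the finite-horizon Q-function of every deterministic Markov policy is uniformly within $\zeta$ of a linear function of $\phi$.

Tabular and linear MDPs have $\zeta=0$.

### 3.4 Efficient Speedup and Sparse Parities

For the complexity statements, fix a rational $\gamma$ and a bound $\kappa$ on the spread. Consider tabular instances with $S,A,N\ge2$. Each agent makes at most $T$ queries to a simulator of its MDP, and communication is unrestricted. The output policies may be personalized, randomized, and history-dependent, provided their actions can be sampled efficiently.

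**Definition 3 (Speedup exponent).** An exponent $\alpha\ge0$ is *achievable* if there are a constant $C$ and an algorithm running in time $C(SANT)^C$ with the following property. Whenever $T\ge C(SAN)^C$, with probability at least $2/3$,

$$\operatorname{Reg}\le C\big(SA\log(NT)\big)^C\Big(\Delta+\frac1{\sqrt{N^\alpha T}}\Big).\tag{2}$$

Let $\alpha^*(\gamma,\kappa)$ be the supremum of the achievable exponents. Define $\alpha_0^*(\gamma,\kappa)$ in the same way for instances with $\Delta=0$.

Independent learning achieves $\alpha=0$. Identical two-armed bandits rule out $\alpha>1$. Hence $0\le\alpha^*\le\alpha_0^*\le1$.

**Assumption 3 (Sparse parities with noise).** There is $c_0>0$ such that the following holds for all sufficiently large $k$. Let $J\subset[n]$ be unknown, with $|J|=k$. No randomized algorithm running in time $O(n^{c_0k})$ finds $J$ with probability $1/2$ from independent examples $(x,\sum_{j\in J}x_j+e)$, where $x$ is uniform in $\mathbb F_2^n$ and $e\sim\mathrm{Bernoulli}(1/4)$.

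This is the usual $n^{\Omega(k)}$ conjecture; see Feldman et al. (2009). The algorithm of Valiant (2015) takes time about $n^{0.8k}$.

## 4 Algorithm

Federated backward induction (FedBI) uses the server's average only to select actions.

**Local update.** Each agent follows the shared policies in its own environment and regresses the returns on the features. It never bootstraps from the averaged parameter, which is what produces the bias in the example above.

**Server side aggregation and policy improvement.** The server averages the local parameters, and the next policy is greedy for this average. No smoothness condition on policy improvement is needed.

> **Algorithm 1: FedBI.** For rounds $t=1,\dots,K$:
>
> 1. Each agent repeats the following $b$ times along its trajectory. It runs $\pi_e$ for $\tau$ steps, reaching a state $s$, and takes $a\sim\pi_e(\cdot|s)$. It then follows $\pi_{t-1},\dots,\pi_1$ for one step each. It records $\phi(s,a)$ and the discounted sum of the last $t$ rewards.
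> 2. Agent $i$ sends its least-squares parameter $\theta_t^i$.
> 3. The server broadcasts $\bar\theta_t=\operatorname{avg}_i\theta_t^i$, which defines $\pi_t(s)\in\arg\max_a\phi(s,a)^\top\bar\theta_t$.
>
> Output the stationary policy $\pi_K$.

Each agent uses at most $Kb(\tau+K)$ steps.

## 5 Analysis

### 5.1 Near Optimality and Linear Speedup

**Theorem 1 (Below the threshold).** Suppose $\gamma\kappa<1$ and Assumptions 1 and 2 hold. Let $b\ge\frac8\lambda\log\frac{3dNK}\delta$ and $m\rho^\tau\le\frac\delta{3NKb}$. With probability at least $1-\delta$,

$$\operatorname{Reg}(\pi_K)\le\frac{\Delta+2\varepsilon}{(1-\gamma\kappa)^2}+\frac{(\gamma\kappa)^K}{(1-\gamma)(1-\gamma\kappa)},\qquad
\varepsilon=\frac1{1-\gamma}\sqrt{\frac{d\log(6dK/\delta)}{\lambda Nb}}+\frac{3\zeta}{\sqrt\lambda}.$$

For $\zeta=0$, taking $K=\lceil\log(NT)/(1-\gamma\kappa)\rceil$ gives (1), with a burn-in that is polylogarithmic in $N$. The benchmark is each agent's true optimal value, and there is no additive term in $\epsilon_p$ or $\epsilon_r$.

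### 5.2 The Threshold Is Sharp

Without a limit on computation, the spread is irrelevant. This follows from the trajectory-tree method of Kearns et al. (1999).

**Proposition 1 (Exhaustive search).** For every tabular instance with simulator access, an exponential-time algorithm attains $\operatorname{Reg}\le2\Delta+\widetilde O\big(\sqrt{S^2A/((1-\gamma)^3NT)}\big)$ with probability at least $2/3$.

**Theorem 2 (All-or-nothing transition).** Under Assumption 3,

$$\alpha^*(\gamma,\kappa)=\begin{cases}1,&\gamma\kappa<1,\\0,&\gamma\kappa>1.\end{cases}$$

Moreover, for every $\gamma$ and $\epsilon>0$, no positive exponent is achievable on the class of instances with $\epsilon_p,\epsilon_r\le\epsilon$ and unrestricted spread.

**The choice of heterogeneity measure.** No fixed bound on total variation heterogeneity, however small, makes (1) efficiently attainable. A bound on the spread does so up to $1/\gamma$.

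**Exploration is not the cause.** The lower bound grants simulator access, and its environments are uniformly ergodic under every stationary policy. It is a worst-case statement whose instances have many actions.

### 5.3 Exactly Shared Optimal Policies

**Theorem 3 (Speedup staircase).** Suppose $\kappa\gamma^j\ne1$ for all integers $j\ge1$, and let $D$ be the least positive integer with $\kappa\gamma^D<1$. Under Assumption 3,

$$\alpha_0^*=\frac1D\quad\text{if $D$ is odd},\qquad\frac1{D+1}\le\alpha_0^*\le\frac1D\quad\text{if $D$ is even}.$$

Thus linear speedup fails above $\gamma\kappa=1$ even if one policy is optimal for every agent from every state. As $\kappa\to\infty$, we have $\alpha_0^*\sim\log(1/\gamma)/\log\kappa$. The algorithm behind this theorem runs in polynomial time, with degree depending on $\gamma$ and $\kappa$.

### 5.4 Proof Sketch: Discounting against Concentration

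Each kernel can steer its agent toward the states where the shared policy is worst for that agent. This inflates the average error by at most $\kappa$ per step, while discounting shrinks it by $\gamma$. Theorem 1 follows from this contraction.

For the lower bound, a secret policy writes an agent-specific target into a register in $\ell$ steps. Reaching the target is worth about $\gamma^\ell$, so perturbing the rewards by much less than $\gamma^\ell$ keeps that policy optimal. The target occupies a $\kappa^{-\ell}$ fraction of the states. Consequently, a perturbation of size roughly $\kappa^{-\ell/M}$ can erase all low-degree correlations between the target and the first $M$ moments of the rewards. The two requirements are compatible when $\kappa\gamma^M>1$. The remaining correlations are high-degree parities, which we simulate from noisy parity examples.

If a tiny $\Delta$ is allowed, a few dissenting agents can hide all moments from the second up to any fixed order. Then $\gamma\kappa>1$ alone removes every polynomial speedup.

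## 6 Conclusion

A good universal policy always permits linear speedup statistically in tabular problems. Under the sparse parity hypothesis, efficient algorithms can guarantee it when $\gamma\kappa<1$ and cannot when $\gamma\kappa>1$. We leave open the critical values of $\kappa$, the exact exponent for even $D$, and hardness with few actions.

# Appendix

## A Organization of Appendix

Appendices B and C prove Proposition 1 and Theorem 1. Appendix D constructs the hard environments, and Appendix E proves all the impossibility statements. Appendix F gives the algorithm for Theorem 3. Auxiliary notation is local to each appendix, except that D and E share theirs.

## B Preliminary Results

**Lemma 1 (Error propagation).** For functions $f_i\ge0$, any $j\ge1$, and any $(s,a)$,

$$\operatorname{avg}_i\big[(P_if_i)(s,a)\big]^j\le\kappa\sup_{s'}\operatorname{avg}_if_i(s')^j.$$

*Proof.* By Jensen's inequality, $(P_if_i)^j\le P_if_i^j\le\kappa\widetilde Pf_i^j$. Average over $i$. ∎

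*Proof of Proposition 1.* Let $H=\lceil\log(NT)/(1-\gamma)\rceil$. Each agent draws $\lfloor T/(SAH)\rfloor$ independent tables, each containing one query for every step $h\le H$ and pair $(s,a)$. A table gives an unbiased $H$-step return for every stationary deterministic policy and start state.

Let $\widehat V^\pi$ average these returns over all tables and agents. Hoeffding's inequality and a union bound over $SA^S$ pairs give $|\widehat V^\pi(s)-\operatorname{avg}_iV_i^\pi(s)|\le\varepsilon$ uniformly, with $\varepsilon$ of the stated order.

Put $g(\pi)=\max_{s,\pi'}\operatorname{avg}_i(V_i^{\pi'}(s)-V_i^\pi(s))$, where $\pi'$ ranges over the same policies. Then $\operatorname{Reg}(\pi)-\Delta\le g(\pi)\le\operatorname{Reg}(\pi)$. The minimizer of the empirical version of $g$ has $g\le\Delta+4\varepsilon$, and hence regret at most $2\Delta+4\varepsilon$. ∎

## C Proof of Theorem 1

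Set $V_i^0=0$, $Q_i^t=r_i+\gamma P_iV_i^{t-1}$, and $V_i^t(s)=Q_i^t(s,\pi_t(s))$. The returns in round $t$ have conditional mean $Q_i^t$. Since rewards are nonnegative, $Q_i^t\le Q_i^*$.

**Estimation.** Couple the starting states of successive rollouts with independent draws from $\mu_i$. The coupling fails with probability at most $NKbm\rho^\tau\le\delta/3$, so we analyze the independent process.

Fix a round and condition on earlier rounds. Let $G_i=\sum_{l\le b}\phi_{il}\phi_{il}^\top$. The matrix Chernoff bound gives $\Pr(G_i\not\succeq b\lambda I/2)\le de^{-b\lambda/8}$. Over all agents and rounds, these probabilities sum to at most $\delta/3$.

Condition on starting pairs for which every $G_i\succeq b\lambda I/2$. The noise in $\bar\theta_t$ is $\operatorname{avg}_i\sum_lG_i^{-1}\phi_{il}\xi_{il}$. Here the $\xi_{il}$ are independent, centered, and have range at most $1/(1-\gamma)$. In coordinate $j$, the squared coefficients sum to

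$$N^{-2}\sum_i(G_i^{-1})_{jj}\le\frac2{\lambda Nb}.$$

By Hoeffding's inequality, the noise has norm at most the first term of $\varepsilon$ in all rounds, except with probability $\delta/3$.

By Cauchy–Schwarz, approximation errors bounded by $\zeta$ move each prediction by at most $\zeta\sqrt{b\,\phi^\top G_i^{-1}\phi}\le\zeta\sqrt{2/\lambda}$. Adding the error $\zeta$ at the evaluation point and using $\lambda\le1$ gives

$$\sup_{s,a}\big|\phi(s,a)^\top\bar\theta_t-\operatorname{avg}_iQ_i^t(s,a)\big|\le\varepsilon.$$

**Contraction.** Let $E_t=\sup_s\operatorname{avg}_i(V_i^*-V_i^t)(s)$. For any stationary deterministic $\pi$, greediness and Lemma 1 give

$$\begin{aligned}\operatorname{avg}_i(V_i^*-V_i^t)(s)
&\le\operatorname{avg}_i\big[V_i^*(s)-Q_i^*(s,\pi(s))\big]+\gamma\operatorname{avg}_iP_i(V_i^*-V_i^{t-1})(s,\pi(s))+2\varepsilon\\
&\le\operatorname{Reg}(\pi)+\gamma\kappa E_{t-1}+2\varepsilon.\end{aligned}$$

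Thus $E_K\le(\Delta+2\varepsilon)/(1-\gamma\kappa)+(\gamma\kappa)^K/(1-\gamma)$. Finally,

$$(V_i^*-V_i^{\pi_K})(s)=V_i^*(s)-Q_i^*(s,\pi_K(s))+\gamma P_i(V_i^*-V_i^{\pi_K})(s,\pi_K(s)).$$

Since $Q_i^K\le Q_i^*$, Lemma 1 gives $\operatorname{Reg}(\pi_K)\le E_K+\gamma\kappa\operatorname{Reg}(\pi_K)$. ∎

## D Key Lemmas

### D.1 The Register MDP

Let $\Sigma$ be a vector space over $\mathbb F_2$ with $q\ge2$ elements, and let $B\subset\Sigma$ have odd size. Fix a rational $p\in(0,1)$ and a length $\ell$. Put

$$\kappa_0=q/|B|,\qquad\beta=\gamma p,\qquad W=\Sigma^\ell,\qquad\sigma=\frac{\beta^\ell}{4q\ell}.$$

An environment is specified by maps $z_h:\mathcal A\to\Sigma$ for $h\in[\ell]$ and a table $R:W\to\mathbb R$. A state $(w,h)$ consists of a register $w\in W$ and a cursor $h$. Action $a$ has the following effect.

- With probability $p$, the symbol $w_h$ is replaced by a uniform element of $z_h(a)+B$, and the cursor advances cyclically.
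- Otherwise, the state is reset uniformly at random.

The reward at $(w,h)$ is an independent Bernoulli variable with mean $\frac12+\eta R(w)$, for a small $\eta>0$. Any collection of these environments has spread at most $1-p+p\kappa_0\le\kappa_0$, and $\epsilon_p\le2p$.

For $y\in W$, let $U_y(w)=\mathbf 1\{w_h\in y_h+B\text{ for all }h\}$. Call $(y,R)$ *aligned* if $R=cU_y+Z$ for some $c\in[1,2]$ and $\|Z\|_\infty\le\sigma$.

**Lemma 2 (Optimality).** Suppose $y_h=z_h(a_h^*)$ for all $h$, and $(y,R)$ is aligned. Then playing $a_h^*$ at cursor $h$ is optimal from every state. Every action with $z_h(a)\ne y_h$ has gap at least $\eta\beta^\ell/(2q)$.

*Proof.* The value of this policy is a constant plus $\eta$ times its $\beta$-discounted value for reward $R$ in the chain without resets. In that chain, compare the initial actions $a_h^*$ and $a$, following the policy afterward with the same randomness. The actions are equivalent if $z_h(a)=y_h$.

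Otherwise, the two registers differ only in coordinate $h$, and only at times $1,\dots,\ell$. At each of these times, $U_y$ is at least as large on the first trajectory. At time $\ell$ it equals 1 there.

Because $|B|$ is odd, no nonzero translation preserves $B$. So at time $\ell$, $U_y$ vanishes on the second trajectory with probability at least $1/q$. The advantage of $a_h^*$ is therefore at least $\beta^\ell/q-2\ell\sigma=\beta^\ell/(2q)$. In particular, the policy satisfies the Bellman optimality equation. ∎

### D.2 Hiding the Target

For $u\in W$, let $\chi_u(y)=(-1)^{\sum_h\langle u_h,y_h\rangle}$, and let $|u|$ count the nonzero coordinates of $u$. Given $\varepsilon>0$, call $u$ *low* if $1\le|u|\le\varepsilon\ell$.

A law of $(y,R)$ is *$M$-hiding* if $y$ is uniform and $\mathbb E[\chi_u(y)f(R)]=0$ for every low $u$ and every polynomial $f$ of degree at most $M$.

**Lemma 3 (Hiding).** If $\kappa_0\beta^M>1$, there is $\varepsilon>0$ such that, for all large $\ell$, an $M$-hiding law exists on aligned pairs. It can be taken finitely supported, with rational values and probabilities.

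The proof uses duality, as in the study of resilient functions (Dachman-Soled et al., 2015), and the roots-of-unity device of Aron and Globevnik (1989).

*Proof.* There are at most $\exp(\ell(\mathrm h(\varepsilon)+\varepsilon\log q))$ low vectors, where $\mathrm h$ is the binary entropy in nats. Choose $\varepsilon<1/2$ with $\mathrm h(\varepsilon)+\varepsilon\log q<\log(\kappa_0\beta^M)$.

Map each rational aligned pair to the vector $(\chi_u(y)f(R))$, indexed by low $u$ and monomials $f$ of degree at most $M$. It suffices to show that zero lies in the convex hull of these vectors. A finite rational convex combination then exists. Averaging it over the translations $(y,R)\mapsto(y+x,R(\cdot+x))$ makes $y$ uniform and preserves the other requirements.

Suppose zero is not in the convex hull. By separation and continuity, there are polynomials $f_u$ of degree at most $M$, not all zero, such that

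$$F(y,R)=\sum_{u\text{ low}}\chi_u(y)f_u(R)\ge0\quad\text{on all aligned pairs}.$$

Let $\mu=\max\mathbb E_yF(y,cU_y+Z)$, over $c\in[1,2]$ and $\|Z\|_\infty\le\sigma$. Below, $C_M$ denotes constants that depend only on $M$.

*Step 1: bounding the polynomials.* Extrapolate $c\mapsto F(y,cU_y+Z)$ from $M+1$ nodes in $[1,2]$ to $c=0$. Nonnegativity at the nodes gives $\mathbb E_y|F(y,Z)|\le C_M\mu$. Since $f_u(Z)=\mathbb E_y[\chi_u(y)F(y,Z)]$,

$$|f_u(Z)|\le C_M\mu\qquad\text{whenever }\|Z\|_\infty\le\sigma.\tag{3}$$

*Step 2: complex arguments.* Fix $u$ and such a $Z$. Write $f_u(Z+X)-f_u(Z)=\sum_{j=1}^Mg_j(X)$, with $g_j$ homogeneous of degree $j$.

Let $X=X'+\mathrm iX''$ satisfy $\|X\|_\infty\le\sigma$. By (3), the trivariate polynomial $f_u(t_1Z+t_2X'+t_3X'')$ is bounded by $C_M\mu$ on $[-\frac13,\frac13]^3$. Its coefficients are therefore bounded by $C_M\mu$. Substituting $(1,t,\mathrm it)$ and using homogeneity gives

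$$|g_j(X)|\le C_M\mu\,(\|X\|_\infty/\sigma)^j\qquad\text{for all complex }X.\tag{4}$$

*Step 3: a random target has little effect.* Draw $x_1,\dots,x_Q$ independently and uniformly from $W$, where $Q=\lfloor\kappa_0^\ell\rfloor$. Choose unit complex numbers $\theta_l$ with $\theta_l^jg_j(U_{x_l})=|g_j(U_{x_l})|$. Let $\omega_l$ be independent uniform $j$-th roots of unity. All mixed terms vanish in expectation, so

$$\sum_l|g_j(U_{x_l})|=\mathbb E_\omega\,g_j\Big(\sum_l\omega_l\theta_lU_{x_l}\Big)\le C_M\mu\,\sigma^{-M}\Big\|\sum_lU_{x_l}\Big\|_\infty^j.$$

Each entry of $\sum_lU_{x_l}$ is binomial with mean at most 1, so its exponential moment is at most $e^{e-1}$. A union bound over the $q^\ell$ entries now yields

$$\mathbb E_y|g_j(U_y)|\le\frac{C_M(1+\ell\log q)^M}{Q\sigma^M}\,\mu.$$

*Step 4: conclusion.* Since $\mathbb E_y\chi_u(y)=0$, the maximizing pair $(c,Z)$ satisfies

$$\mu=\sum_{u\text{ low}}\mathbb E_y\chi_u(y)\big[f_u(Z+cU_y)-f_u(Z)\big]
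\le\#\{\text{low }u\}\,\frac{C_M(1+\ell\log q)^M(4q\ell)^M}{(\kappa_0\beta^M)^\ell}\,\mu.$$

The multiplier tends to zero as $\ell\to\infty$. Hence $\mu=0$ for large $\ell$. Then (3) forces every $f_u$ to vanish, a contradiction. ∎

### D.3 Masking Higher Moments

**Lemma 4 (Masking).** Let $\nu$ be a 1-hiding law from Lemma 3. For all integers $M\ge2$ and $\Lambda\ge1$, there is an $M$-hiding law under which $\|R\|_\infty\le3M\Lambda$ and $(y,R)$ is aligned with probability $1-O(\Lambda^{-2})$. The implied constant does not depend on $\Lambda$.

*Proof.* Solve the Vandermonde system

$$\sum_{l=1}^{M-1}c_l(l\Lambda)^j=-1,\qquad j=2,\dots,M.$$

Its solution is rational and has $c_l=O(\Lambda^{-2})$. For $(y,R)\sim\nu$, let $\nu_l$ be the law of $(y,l\Lambda R)$. Let $\nu_l'$ be the law of $(y',l\Lambda R)$, with $y'$ uniform and independent. Since $\nu_l\le q^\ell\nu_l'$, the measure

$$\nu+\sum_l\big(c_l\nu_l+q^\ell|c_l|\nu_l'\big)$$

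dominates $\nu$. It has mass $1+O(\Lambda^{-2})$, and its $y$-marginal is proportional to the uniform law.

For low $u$ and homogeneous $f$ of degree $j$, its integral of $\chi_uf$ is $(1+\sum_lc_l(l\Lambda)^j)\,\mathbb E_\nu[\chi_uf]$. The second factor vanishes for $j\le1$, and the first for $2\le j\le M$. Normalizing completes the proof. ∎

## E Proof of Theorem 2 and the Hardness in Theorem 3

If $\gamma\kappa<1$, apply Theorem 1 with tabular features and uniformly sampled starting pairs. This achieves $\alpha=1$.

For the impossibility statements, suppose $\alpha>0$ is achievable with an integer constant $C$. The ratios $q/|B|$ are dense in $(1,\infty)$, so we can choose parameters as follows.

- *Theorem 2 with $\gamma\kappa>1$.* Take $\kappa_0\le\kappa$ with $\kappa_0\beta>1$. Choose $M\ge2$ with $\alpha(M+1)>1$, and use Lemma 4.
- *The last statement of Theorem 2.* Do the same with $p\le\epsilon/2$, $B=\{0\}$, and $q\beta>1$. The reward differences below tend to zero.
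- *Theorem 3 with $D\ge2$ and $\alpha>1/D$.* Put $M=D-1$, take $\kappa_0\le\kappa$ with $\kappa_0\beta^M>1$, and use Lemma 3.

In each case we have an $M$-hiding law with $\alpha(M+1)>1$. We use it to violate Assumption 3.

It suffices to solve the block version of the parity problem. There, an example has blocks $x_c\in\mathbb F_2^n$ for $k$ colors $c$, and its label is $\sum_cx_c(j_c)+e$. Indeed, a random partition into blocks separates the secret coordinates with probability at least $k!/k^k$. A candidate answer can be checked on fresh examples.

### E.1 Parameters

For a large integer $\bar A$, set

$$\Lambda=\bar A^{C+1},\quad\delta=\bar A^{-m},\quad N=\bar A^{-1}(\delta\Lambda)^{-2(M+1)},\quad T=(\bar AN)^{2C+2},\quad\eta=\delta/\sqrt T.$$

Because $\alpha(M+1)>1$, we can fix an integer $m\ge C+3$, depending only on $C,\alpha,M$, such that

$$N^{-\alpha/2}\le\delta/\Lambda.\tag{5}$$

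If $n,S,A\le\bar A$, the reduction below takes time $O(\bar A^{C'})$, where $C'$ depends only on $C,\alpha,M$. Put $c_1=c_0/(2C')$.

Choose $r\ge1$ with $(1-\varepsilon)^r\le c_1$. Then choose $\ell\ge r/c_1$ large enough for Lemma 3, and for Assumption 3 with $k=\ell^r$.

Identify the colors with tuples in $[\ell]^r$. Let $\mathcal C_h$ be the set of tuples containing $h$. These sets have the same size, which is at most $rk/\ell\le c_1k$. Finally, put $\bar A=n^{\lceil c_1k\rceil}$. The running time is then $O(n^{c_0k})$.

From now on only $n$ grows. In particular, $S=\ell q^\ell$ is constant. All probabilities that the reduction uses are rational and can be sampled with exponentially small error.

### E.2 A Good Policy Reveals the Secret

Identify the actions at cursor $h$ with $[n]^{\mathcal C_h}$. Each agent independently draws uniform tables $z_{h,c}:[n]\to\Sigma$ for $c\in\mathcal C_h$, and sets

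$$z_h(a)=\sum_{c\in\mathcal C_h}z_{h,c}(a_c),\qquad a_h^*=(j_c)_{c\in\mathcal C_h},\qquad y_h=z_h(a_h^*).$$

Thus $y=y(z)$ is uniform. The agent draws $R$ from the hiding law conditioned on $y$.

By Lemma 2, the policy $a^*$ is optimal for every aligned agent. In the case of Theorem 3, this gives $\Delta=0$. In the other cases, an expected $O(\Lambda^{-2})$ fraction of agents is not aligned, and each of them has regret $O(\eta\Lambda)$. By Markov's inequality, $\Delta\le\eta\log n/\Lambda$ with probability $1-o(1)$.

By (2) and (5), the algorithm therefore has regret $o(\eta)$ with probability at least $2/3-o(1)$.

On this event, fix $h$. Sample each agent's first action $a_i$ at state $(0,h)$, and put $\hat y_i=z_{i,h}(a_i)$. By Lemma 2 and Markov's inequality, with probability $1-o(1)$, at least 90% of the agents have $\hat y_i=y_{i,h}$.

For $a\ne a_h^*$, the events $z_{i,h}(a)=y_{i,h}$ are independent over $i$ and have probability $1/q\le1/2$. Since $N\ge\bar A$, with probability $1-o(1)$ each such action matches fewer than 60% of the $y_{i,h}$. It then matches fewer than 70% of the $\hat y_i$.

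Hence $a_h^*$ is the action that agrees most often with the $\hat y_i$. Doing this for every $h$ recovers the secret.

### E.3 Removing Low-Degree Terms

It remains to generate the agents' data without knowing the secret. The tables $z$ suffice to simulate transitions. Rewards can be read from an array $X\in\{\pm1\}^{W\times[T]}$ whose entries, given $R$, are independent with means $2\eta R(w)$.

Given $z$, the density of $X$ relative to the uniform law is

$$L_y(X)=\sum_u\widehat L_u(X)\chi_u(y),\qquad\widehat L_u(X)=\mathbb E\Big[\chi_u(y)\prod_{w,t}\big(1+2\eta R(w)X_{w,t}\big)\Big].$$

The expectation is over the hiding law. So $\widehat L_u$ is efficiently computable and does not depend on the secret.

For low $u$, all terms of degree at most $M$ in $X$ vanish. Parseval's identity gives

$$\mathbb E_{\rm unif}\,\widehat L_u^2\le\sum_{j>M}(q^\ell T)^j(6M\eta\Lambda)^{2j}=O\big((\delta\Lambda)^{2(M+1)}\big)=o(1/N).\tag{6}$$

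Call $X$ *typical* if $|\sum_tX_{w,t}|\le\sqrt T\log n$ for every $w$. By Hoeffding's inequality, $X$ is atypical with probability $n^{-\omega(1)}$. For typical $X$, taking logarithms of the product shows that, uniformly in $y$,

$$L_y(X)=1+O(\delta\Lambda\log n)=1+o(1/\bar A).$$

Thus $c_u(X):=\widehat L_u(X)/\widehat L_0(X)=o(1/\bar A)$ for $u\ne0$.

In the true experiment, $X$ has density $\widehat L_0$. Given $X$, the tables $z$ have density $1+\sum_{u\ne0}c_u(X)\chi_u(y(z))$.

Our simulator draws $X$ from its true marginal, by drawing $R$ and flipping coins. If $X$ is atypical, it draws $z$ uniformly. Otherwise it draws $z$ from the density

$$1+\sum_{|u|>\varepsilon\ell}c_u(X)\chi_u(y(z)).\tag{7}$$

For typical $X$, both conditional densities and $\widehat L_0$ exceed $1/2$. By Parseval's identity and (6), the squared Hellinger distance between the true and simulated laws of $(z,X)$ is at most

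$$n^{-\omega(1)}+2\sum_{u\text{ low}}\mathbb E_{\rm unif}\,\widehat L_u^2=o(1/N).$$

Squared Hellinger distance is subadditive over independent agents. The two complete experiments are therefore within total variation $o(1)$.

### E.4 Simulating High-Degree Terms

Fix $u$ with $|u|>\varepsilon\ell$. Call a color *covered* if it lies in some $\mathcal C_h$ with $u_h\ne0$. The number of uncovered colors is $k_u=(\ell-|u|)^r\le c_1k$. For covered colors, consider the linear map

$$z\longmapsto x_c(j)=\sum_{h:\,c\in\mathcal C_h}\langle u_h,z_{h,c}(j)\rangle.\tag{8}$$

It is surjective, and $\chi_u(y(z))=(-1)^{\sum_{c\text{ covered}}x_c(j_c)}$.

Take one noisy parity example. For each uncovered color, guess $j_c'$ uniformly, add $x_c(j_c')$ to the label, and discard the block. If any guess is wrong, the new label is uniform and independent of the retained blocks. So the new label has correlation

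$$\vartheta_u=\tfrac12n^{-k_u}\ge\frac1{2\bar A}$$

with the parity over the covered colors.

Given this label, the retained blocks have density $1\pm\vartheta_u(-1)^{\sum_{c\text{ covered}}x_c(j_c)}$, with known sign. Adding the all-ones vector to one retained block reverses the sign. Drawing a uniform preimage under (8) thus produces $z$ with density $1\pm\vartheta_u\chi_u(y(z))$, for whichever sign we choose.

Now select $u$ with probability $|c_u(X)|/\vartheta_u$ and use the sign of $c_u(X)$. These probabilities sum to $o(1)$. With the remaining probability, draw $z$ uniformly. This mixture is exactly (7).

We run the algorithm on the simulated data, stopping it at its time bound, and decode as in E.2. This recovers the secret with probability at least $2/3-o(1)$ in time $O(n^{c_0k})$, contradicting Assumption 3. ∎

## F The Algorithm for Theorem 3

We show that if $\Delta=0$, $D$ is odd, and $\kappa\gamma^D<1$, then $1/D$ is achievable. For even $D$, apply this result to $D+1$.

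Let $\pi^*$ be a common optimal policy. Here "poly" means a polynomial in $SA\log(NT)$ that may depend on $\gamma$, $\kappa$, and $D$. Fix a constant $L$ with $2^{D+3}(\kappa\gamma^D)^L\le1/2$.

For a shared finite-horizon policy $\Pi$, let

$$E(\Pi)=\max_s\operatorname{avg}_i\big(V_i^*(s)-V_i^\Pi(s)\big)^D.$$

We start from the empty policy, whose value is zero. Each round prepends an $L$-step history-dependent policy, chosen separately for each start state $s$.

### F.1 One Round

We use the sequence form (Koller et al., 1996). Let $\Omega$ consist of the sequences $\omega=(s_0,a_0,\dots,s_h,a_h)$ with $s_0=s$ and $h<L$. A policy is represented by $x(\omega)$, the product of its action probabilities along $\omega$. These vectors form the polytope $\mathcal X\subset[0,1]^\Omega$ defined by

$$x\ge0,\qquad\sum_ax(s,a)=1,\qquad\sum_ax(\omega,s',a)=x(\omega).$$

The value of playing $x$ and then $\Pi$ is $\langle v_i,x\rangle$. Here $v_i(\omega)$ is $\gamma^h\prod_{l<h}P_i(s_{l+1}|s_l,a_l)$, multiplied by $r_i(s_h,a_h)$ if $h<L-1$ and by $(r_i+\gamma P_iV_i^\Pi)(s_h,a_h)$ if $h=L-1$.

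A product of independent transition indicators and a rollout return estimates $v_i(\omega)$ without bias. With $O(\log NT)$ rounds in total, each agent can thus form $D$ fresh independent estimates $v_i+\xi_i^{(l)}$ whose coordinates have variance at most $\varsigma^2=\mathrm{poly}/T$. Define

$$G(x',x)=\operatorname{avg}_i\langle v_i,x'-x\rangle^D,\qquad\widehat G(x',x)=\operatorname{avg}_i\prod_{l=1}^D\langle v_i+\xi_i^{(l)},x'-x\rangle.$$

Both are antisymmetric because $D$ is odd.

We relax the game $\widehat G$ by the moment method (Lasserre, 2001). Let $\mathcal P$ be the set of linear functionals $\widetilde{\mathbb E}$ on polynomials of degree at most $D$ that satisfy

$$\widetilde{\mathbb E}1=1,\qquad\widetilde{\mathbb E}[g_1\cdots g_rf^2]\ge0$$

whenever the $g_l$ are affine and nonnegative on $\mathcal X$ and $r+2\deg f\le D$. By Farkas' lemma, it suffices to impose this for the defining inequalities of $\mathcal X$. So $\mathcal P$ is a compact convex set with a semidefinite description of polynomial size. It contains all point evaluations on $\mathcal X$.

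On $\mathcal P\times\mathcal P$, the polynomial $\widehat G$ defines an antisymmetric bilinear game, which has value zero. The ellipsoid method finds $\widetilde{\mathbb E}\in\mathcal P$ such that

$$\widetilde{\mathbb E}_x\widehat G(x',x)\le(NT)^{-D}\qquad\text{for all }x'\in\mathcal X.\tag{9}$$

It runs in polynomial time because, after eliminating the equalities, $\mathcal X$ contains a cube of inverse-polynomial side. The uniform law on this cube is a strictly feasible point of polynomial bit length.

The round outputs $\hat x=\widetilde{\mathbb E}[x]\in\mathcal X$.

### F.2 Error Bound

Let $x^*$ represent $\pi^*$. Put $e_i(x)=V_i^*(s)-\langle v_i,x\rangle$, which is nonnegative on $\mathcal X$, and $b_i=e_i(x^*)$. Since $b_i=\gamma^L(P_i^{\pi^*})^L(V_i^*-V_i^\Pi)(s)$, Lemma 1 gives

$$\operatorname{avg}_ib_i^D\le(\kappa\gamma^D)^LE(\Pi).\tag{10}$$

A polynomial in $e$ of degree at most $D$ that is nonnegative on $[0,\infty)$ has the form $\sigma_0(e)+e\,\sigma_1(e)$, with $\sigma_0,\sigma_1$ sums of squares of degree at most $D-1$. So $\widetilde{\mathbb E}$ respects every such inequality in $e_i$. We use two consequences:

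$$\widetilde{\mathbb E}e_i^t\le(\widetilde{\mathbb E}e_i^D)^{t/D}\quad(0\le t\le D),\qquad\widetilde{\mathbb E}(e_i-b_i)^D\ge2^{-D}\widetilde{\mathbb E}e_i^D-2b_i^D.\tag{11}$$

The first follows from Young's inequality. The second follows by considering $e\ge2b_i$ and $0\le e<2b_i$ separately.

Put $\varrho_i^D=\widetilde{\mathbb E}e_i^D+b_i^D$ and $\varrho^D=\operatorname{avg}_i\varrho_i^D$. Expanding the product shows that $\widetilde{\mathbb E}(\widehat G-G)(x^*,x)$ is a sum of polynomially many terms of the form

$$\pm\operatorname{avg}_i\psi_iw_i,\qquad w_i=b_i^{D-j-t}\,\widetilde{\mathbb E}[e_i^t\,f(x)].$$

Here $1\le j\le D$, $t\le D-j$, and $f$ is a monomial of degree at most $j$. The variable $\psi_i$ is a product of $j$ noise coordinates from distinct estimates, times a constant in $[0,1]$. Given earlier rounds, the $\psi_i$ are independent and centered, with variance at most $\varsigma^{2j}$.

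The vector $w$ depends on the noise through $\widetilde{\mathbb E}$. However, it lies in a subspace of dimension at most $(|\Omega|+1)^D$ that is fixed before the noise is drawn. The projection of $\psi$ on this subspace has expected squared norm at most $(|\Omega|+1)^D\varsigma^{2j}$. By Markov's inequality and a union bound, with probability at least $2/3$,

$$|\langle\psi,w\rangle|\le\mathrm{poly}\cdot\varsigma^j\|w\|_2$$

for all terms, states, and rounds.

Next, $1-f$ is a sum of products of at most $j$ affine functions that are nonnegative on $\mathcal X$. Together with (11), this gives $0\le w_i\le\varrho_i^{D-j}$. Comparing $\ell_p$ norms yields

$$\frac{\|w\|_2}N\le\varrho^{D-j}N^{-\min\{1/2,\,j/D\}}\le\varrho^{D-j}N^{-j/(2D)}.$$

By Young's inequality, there is $\varepsilon=\mathrm{poly}/\sqrt{N^{1/D}T}$, with $\varepsilon\ge1/(NT)$, such that

$$\big|\widetilde{\mathbb E}(\widehat G-G)(x^*,x)\big|\le2^{-D-1}\varrho^D+\varepsilon^D.\tag{12}$$

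Since $G(x^*,x)=\operatorname{avg}_i(e_i-b_i)^D$, combining (9), (11), and (12) gives

$$\operatorname{avg}_ie_i(\hat x)^D\le\operatorname{avg}_i\widetilde{\mathbb E}e_i^D\le2^{D+3}\big(\operatorname{avg}_ib_i^D+\varepsilon^D\big).$$

By (10) and the choice of $L$, the new policy $\Pi'$ satisfies

$$E(\Pi')\le\tfrac12E(\Pi)+2^{D+3}\varepsilon^D.$$

After $O(\log NT)$ rounds, $E\le2^{D+5}\varepsilon^D$. Continuing the policy arbitrarily beyond its horizon can only add reward. Jensen's inequality therefore gives

$$\operatorname{Reg}\le E^{1/D}\le\frac{\mathrm{poly}}{\sqrt{N^{1/D}T}},$$

which completes the proof of Theorem 3. ∎
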